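# Attention Heads Multiply Across Layers under Logarithmic Positional Encoding

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far back $L$ attention layers with $H$ heads each, followed by a readout network, can read when they use the positional bias alone. With the linear bias of ALiBi the answer is $LH$ tokens. With the logarithmic bias it is exactly $(H+1)^L-1$, the most that any choice of attention kernels could give. The gain requires depth: under either bias, one layer needs exactly $T$ heads to read the token at distance $T$. A separation persists when arbitrary feed-forward layers are interleaved. The linear bias then needs total value rank $T$ to read that token. The logarithmic bias needs at most $2\sqrt T$, and at most $5$ if the tokens carry a periodic clock.

## 1 Introduction

Many Transformers encode order by subtracting a function of the distance from each attention score. Two standard choices of this relative positional encoding (RPE) are a linear function (lin-RPE; Press et al., 2022) and a logarithm (log-RPE; Chi et al., 2022). Either way, a head has one positional parameter, its slope, and favors recent tokens.

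Wang and E (2024) showed that such heads can extract distant tokens even without the dot product (DP). For a token at distance $T$, their one-layer bounds call for at least $e^{0.01T}$ heads under lin-RPE and at least $T^{1.01}$ heads under log-RPE. They associate depth mainly with memories whose locations depend on one another. Their model raises three questions:

**(i)** *When layers are stacked, do their heads add or multiply?*

**(ii)** *Does log-RPE really need fewer heads than lin-RPE?*

**(iii)** *Can feed-forward (FFN) layers make up the difference?*

**In this paper** we answer these questions for DP-free Transformers. **The main results** are the following.

- **Heads multiply under log-RPE.** Attention layers with $H_1,\dots,H_L$ heads, followed by a readout, model all fixed memories of length $T$ if and only if $\prod_l(H_l+1)>T$. The same holds for every strictly concave or strictly convex bias. For lin-RPE the condition is $\sum_lH_l\ge T$ (Theorem 3.1).

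- **The gain is due to depth.** With fewer than $T$ heads, one log-RPE layer approximates the token at distance $T$ no better than the constant $0$ does (Theorem 3.2).

- **Heavy-tailed memories need logarithmically many heads.** For kernels bounded by $s^{-\beta}$, accuracy $\epsilon$ takes $O(\log(1/\epsilon))$ heads under log-RPE. Under lin-RPE, or with one layer, it takes $\Theta(\epsilon^{-1/(\beta-1)})$ heads in the worst case (Theorem 4.1).

- **FFN layers do not close the gap in value rank.** With any FFN layers, lin-RPE needs total value rank $T$ for a delay of $T$ steps. Log-RPE approximates every linear filter of that length with rank $2\sqrt T$. Given a clock, it needs rank $O(\log^2T)$ for a filter and rank $5$ for the delay (Theorems 5.1–5.3).

The lin-RPE lower bounds rest on classical facts about finite-dimensional states and serve as baselines. The contribution lies in the results for the other biases. Appendix A discusses earlier work.

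## 2 Preliminaries

**Basic notations.** We identify a kernel $k\in\ell^1(\mathbb N)$ with the series $\sum_{s\ge0}k(s)z^s$, so convolution is multiplication. Norms and distances of kernels are taken in $\ell^1$. Let $\mathcal P_n=\operatorname{span}\{1,z,\dots,z^{n-1}\}$ and $[n]=\{1,\dots,n\}$. For subspaces $U,V$, we write $UV$ for the span of all products. The ReLU is $\sigma$.

### 2.1 Sequence modeling

An input is a sequence $X=(x_t)_{t\in\mathbb Z}$ in the unit ball of $\mathbb R^d$, and $(k*X)(t)=\sum_{s\ge0}k(s)x_{t-s}$. The *error* of a model $\mathrm{TF}$ on a target $y$ is
$$\sup_{t,X}|y_t(X)-\mathrm{TF}_t(X)|.$$
Lower bounds are stated for $d=1$. They extend to every $d$ by restricting the tokens to a line.

### 2.2 Transformer architecture

**Positional bias.** A *bias* is a strictly increasing $\psi:\{1,2,\dots\}\to\mathbb R$ such that
$$\kappa_p=\sum_{s\ge1}e^{-p\psi(s)}z^s$$
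lies in $\ell^1$ for some $p>0$. Any such $p$ is an allowed *slope*. Lin-RPE is $\psi(s)=s$ and log-RPE is $\psi(s)=\log s$.

We call $\psi$ **curved** if it is strictly concave or strictly convex. Examples are $\log s$, $\log(1+as)$ with $a>0$, and $s^\gamma$ for every positive $\gamma\neq1$.

**DP-free Transformer.** We use the architecture of Wang and E (2024). An affine embedding into $\mathbb R^D$ is followed by the layers
$$X^{(l-1/2)}=X^{(l-1)}+\sum_{h=1}^{H_l}W^{(l,h)}\big(k^{(l,h)}*X^{(l-1)}\big),\qquad X^{(l)}=X^{(l-1/2)}+\mathrm{FFN}^{(l)}(X^{(l-1/2)}).$$
Here $W^{(l,h)}$ is the product of the output and value matrices. The softmax weights of a head with slope $p$ form the kernel $c_0+c_1\kappa_p$. The constant $c_1>0$ is the normalization, and $c_0\ge0$ is the weight of the current token, which is $0$ for log-RPE.

Each FFN is a token-wise two-layer ReLU network. The last one has no residual connection and is called the *readout*. The dimension $D$ and the sizes of the weights are unrestricted.

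**Readout error.** For a function $f$, let $\mathcal E_{\rm FFN}$ be the best uniform error of a width-$m$ FFN on a fixed ball containing all arguments of $f$ that occur. For $f$ in Barron space, $\mathcal E_{\rm FFN}=\tilde O(\|f\|_{\mathcal B}/\sqrt m)$, as in Wang and E (2024).

## 3 Fixed, long but sparse memories

### 3.1 Problem formulation

**Target class.** The targets are
$$y_t=f(x_t,x_{t-T_1},\dots,x_{t-T_M}),\qquad 1\le T_1<\dots<T_M.\tag{1}$$

**Transformer hypothesis class.** A DP-free Transformer is *attention-only* if every FFN except the readout is zero. Let $\mathcal{TF}^\psi_{(H_1,\dots,H_L;m)}$ consist of these models with $H_l\ge1$ heads in layer $l$ and readout width $m$. For $L=1$ this is the class that Wang and E use for (1). Define
$$N=\begin{cases}H_1+\dots+H_L,&\text{lin-RPE},\\ (H_1+1)\cdots(H_L+1)-1,&\psi\text{ curved}.\end{cases}\tag{2}$$
All our lower bounds allow an arbitrary function as the readout.

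### 3.2 Theoretical results and insights

**Theorem 3.1 (Exact memory length).** *Let $\psi$ be linear or curved.*

*(A) For every target (1) with $T_M\le N$, the infimum of the error over $\mathcal{TF}^\psi_{(H_1,\dots,H_L;m)}$ is at most $\mathcal E_{\rm FFN}$.*

*(B) If $T>N$, every model in this class has error at least $(T-N)/2$ on $y_t=\sum_{s=0}^T|x_{t-s}|$. With $N=\prod_l(H_l+1)-1$, this holds even if each head may use an arbitrary kernel in $\ell^1$.*

Hence the least total number of heads that handles all memories of length $T$ is $T$ under lin-RPE and $\lceil\log_2(T+1)\rceil$ under log-RPE. The next result concerns a single memory token.

**Theorem 3.2 (One token).** *Consider lin-RPE with any $L$, or log-RPE with $L=1$. If $\sum_lH_l<T$, every model in $\mathcal{TF}^\psi_{(H_1,\dots,H_L;m)}$ has error at least $1$ on $y_t=x_{t-T}$.*

Both theorems are proved in Appendix B. They give the following total head counts for approximating $x_{t-T}$ to arbitrary accuracy.

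| | one layer | two layers | $L$ layers | any depth |
|---|---|---|---|---|
| lin-RPE | $T$ | $T$ | $T$ | $T$ |
| log-RPE | $T$ | $\le2\sqrt T$ | $\le LT^{1/L}$ | $\le\lceil\log_2(T+1)\rceil$ |

**Why curvature matters.** Suppose the earlier layers have extracted the last $n$ tokens. A new head then acts on $n$ shifted copies of the input. The tails of shifted exponentials are proportional, so a lin-RPE head supplies one new direction. The tails of shifted power laws are independent, and they can be combined to isolate the next $n$ tokens. The smallest case is
$$\frac{\kappa_p-z-2^{-p}z\kappa_p}{3^{-p}-4^{-p}}\longrightarrow z^3\qquad(p\to\infty),$$
so two log-RPE heads reach distance $3$. Under lin-RPE the corresponding numerator, $\kappa_p-e^{-p}z-e^{-p}z\kappa_p$, is identically zero.

**One slope reaches as far as a full table.** A head with a freely learned bias can point at any offset. By Theorem 3.1(B), such heads achieve no greater memory length than log-RPE heads. Among the biases $s^\gamma$, only $\gamma=1$ misses this optimum.

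**Depth helps without nesting.** The target $x_{t-T}$ has one memory at a fixed location. Even so, a second log-RPE layer lowers the head count from $T$ to at most $2\sqrt T$.

## 4 Essentially sparse memories

### 4.1 Problem formulation

Fix $\beta>1$. The targets are
$$y_t=f\big((\rho_1*X)(t),\dots,(\rho_M*X)(t)\big),\tag{3}$$
where $f$ is Lipschitz, $|\rho_i(0)|\le1$, and $|\rho_i(s)|\le s^{-\beta}$ for $s\ge1$. The hypothesis class and $N$ are as in Section 3.

### 4.2 Theoretical results and insights

**Theorem 4.1 (Approximation rates).**

*(A) Let $\psi$ be linear or curved. For every target (3), the infimum of the error over $\mathcal{TF}^\psi_{(H_1,\dots,H_L;m)}$ is at most*
$$\mathcal E_{\rm FFN}+\|f\|_{\rm Lip}\frac{\sqrt M}{\beta-1}N^{1-\beta}.$$

*(B) Let $\rho(0)=0$ and $\rho(s)=(-1)^ss^{-\beta}$ for $s\geq1$. For lin-RPE with any $L$, and for log-RPE with $L=1$, every model in the class has error at least $4^{-\beta}N^{1-\beta}$ on $\rho*X$.*

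The proof is in Appendix C.

**Where the advantage of log-RPE lies.** For one log-RPE layer, Wang and E (2024, Theorem 5.1) obtain the rate $M^{n+1}H^{-n}$ with $n\le\lfloor0.99\beta\rfloor-1$. Theorem 4.1 shows that the optimal one-layer exponent is $\beta-1$ and that lin-RPE attains it too. On this class the two encodings separate only with depth. With one head per layer, the worst-case attention error is $\Theta(L^{1-\beta})$ under lin-RPE and $O(2^{-(\beta-1)L})$ under log-RPE.

## 5 Transformers with intermediate FFN layers

### 5.1 Problem formulation

We now allow all FFN layers and measure attention by its number of **channels**,
$$R=\sum_{l,h}\operatorname{rank}W^{(l,h)}.$$
This charges a head for each scalar sequence that it processes. In the usual parametrization with head dimension $D/H$, we have $R\le LD$.

The targets are the filters $\rho*X$ with $d=1$ and $\rho\in\mathcal P_{T+1}$, where $T\ge2$. The delay is the case $\rho=z^T$. A **clock** of period $\Lambda$ is an extra input coordinate $\tau_t=t\bmod\Lambda$. It is an absolute positional encoding and is not part of the model of Wang and E.

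### 5.2 Theoretical results and insights

**Theorem 5.1 (Linear bias).** *A DP-free Transformer with lin-RPE and $R<T$ has error at least $1$ on $x_{t-T}$. This holds at every depth, with or without a clock, and with arbitrary continuous maps in place of the FFN layers.*

**Theorem 5.2 (Curved bias).** *Let $\psi$ be curved.*

*(A) Every $\rho\in\mathcal P_{T+1}$ can be approximated to any accuracy by two-layer attention-only models with $R\le2\sqrt T$.*

*(B) For Lebesgue-almost every $\rho\in\mathcal P_{T+1}$, the error is bounded away from $0$ over all attention-only models, of any depth, with $R\le\sqrt{2T}-3$.*

**Theorem 5.3 (Logarithmic bias with a clock).** *With a suitable clock of period at most $T$, DP-free Transformers with log-RPE approximate the following targets to any accuracy:*

*(A) $x_{t-T}$, using three layers, one head per layer, $R\le5$, $D=O(1)$ and FFN width $O(T)$;*

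*(B) every filter $\rho\in\mathcal P_{T+1}$, using $R=O(\log^2T)$.*

The proofs are in Appendix D.

**A log-RPE channel can act as a stack.** Under lin-RPE, the ratio between the weights of two stored tokens never changes. Under log-RPE it drifts in favor of the older token. If an FFN gives older tokens suitably larger amplitudes, the tokens dominate the head one after another, from newest to oldest. One channel therefore reverses a block of any length, and two reversals make a delay.

## 6 Conclusion and Future Work

In attention-only Transformers without DP, heads add across layers under the linear bias and multiply under every curved bias. The advantage of log-RPE survives when FFN layers are allowed and channels are counted.

These are results on expressive power. Our constructions use very large weights, and we make no claim about finite precision or training. Two lower bounds remain open for log-RPE. We do not know whether $LT^{1/L}$ heads is the right order for the single target $x_{t-T}$ when $L\ge2$. We also do not know whether FFN layers can beat order $\sqrt T$ channels without a clock.

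# Appendix

## A Detailed Related Works

**Extracting tokens by position.** The model and the target classes are those of Wang and E (2024). Yu et al. (2025) study trade-offs in the allocation of heads in a related approximation framework. Svete and Cotterell (2024) represent $n$-gram models using absolute positions.

A context that grows exponentially with depth is familiar when a layer can address a chosen offset. Dilated convolutions do this (van den Oord et al., 2016), as does the doubling construction of Rajaraman et al. (2024) with learned relative position vectors. In Theorem 3.1 no head can address an offset, because every kernel decreases with distance.

**Exponential kernels.** A DP-free lin-RPE head is a linear recurrence. Bao et al. (2025) prove that depth and width are essentially interchangeable in linear state-space models with unconstrained weights. This is the closest precedent for the additive case of (2).

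François et al. (2025) bound the mean-square error of a delay in terms of the state size. Jelassi et al. (2024) give state lower bounds for copying by counting. Song (2026) shows that exponentials approximate the smooth kernel $s^{-\beta}$ at a root-exponential rate, whereas Theorem 4.1 concerns all kernels under that envelope. Lower bounds based on state size do not apply to log-RPE, since one power law already has infinite Hankel rank.

**Borrowed tools.** Lemma E.2 is the standard duality of optimal recovery (Bakhvalov, 1971). Counting sign changes and comparing exponential sums, as in Lemma E.6, are classical techniques (Karlin, 1968; Borwein and Erdélyi, 1995). Theorem 5.1 uses the Borsuk–Ulam argument for nonlinear widths (DeVore et al., 1989).

Concave costs are known to produce nested matchings (McCann, 1999) and stack-based dynamic programs (Galil and Giancarlo, 1989). That principle underlies Lemmas E.4 and E.7. Theorem 5.3(B) combines our delay with partitioned FFT convolution (Gardner, 1995).

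## B Proof of Section 3

For given slopes $p_{l,h}$, put
$$V_l=\operatorname{span}\{1,\kappa_{p_{l,1}},\dots,\kappa_{p_{l,H_l}}\},\qquad V=V_1\cdots V_L.$$
By Lemma E.1, $V$ is the space of kernels available to the readout. We call $\mathcal P_n$ *attainable* if, for every $\epsilon>0$, the slopes can be chosen so that $\operatorname{dist}(z^j,V)\le\epsilon$ for all $j<n$.

### B.1 Proof of Theorem 3.1

**Step I. One layer with a curved bias.** Fix $n\ge1$, and let
$$U_h=\mathcal P_n+\kappa_{p_1}\mathcal P_n+\dots+\kappa_{p_h}\mathcal P_n.$$
We claim that for every $\epsilon>0$ there are $p_1,\dots,p_h$ with
$$\operatorname{dist}(z^j,U_h)\le\epsilon\qquad\text{for all }j<(h+1)n.\tag{4}$$
This is clear for $h=0$. For $h\ge1$, apply Lemma E.4 with $b=hn$. It gives a slope $p_h$ such that each $z^j$ with $hn\le j<(h+1)n$ is within $\epsilon/2$ of some
$$r_j+\kappa_{p_h}g_j,\qquad r_j\in\mathcal P_{hn},\quad g_j\in\mathcal P_n.$$
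Now choose $p_1,\dots,p_{h-1}$ by the induction hypothesis, with accuracy $\epsilon/(2+2\max_j\|r_j\|)$. Then $\operatorname{dist}(r_j,U_{h-1})\le\epsilon/2$ for each $j$, and (4) follows.

**Step II. The space $\mathcal P_{N+1}$ is attainable.** For lin-RPE this is Lemma E.3. For a curved bias we induct on $L$, starting from $V=\mathcal P_1$ at $L=0$.

Suppose the first $L-1$ layers attain $\mathcal P_n$. Choose the slopes of layer $L$ by (4), with $h=H_L$ and accuracy $\epsilon/2$. The resulting approximants involve finitely many polynomials from $\mathcal P_n$. Multiplication by each of the chosen kernels is bounded on $\ell^1$. We may therefore choose the earlier slopes and replace those polynomials by elements of $V_1\cdots V_{L-1}$, at a further cost of at most $\epsilon/2$. So $\mathcal P_{(H_L+1)n}$ is attainable.

**Step III. Part (A).** Fix a width-$m$ network approximating $f$. By Step II and Lemma E.1(ii), a linear function of the readout's input approximates $(x_t,x_{t-T_1},\dots,x_{t-T_M})$ uniformly to any accuracy. Absorb this linear function into the first layer of the network. Since the network is Lipschitz, the additional error is arbitrarily small.

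**Step IV. Part (B).** For arbitrary kernels, $\dim V\le\prod_l(H_l+1)$. For lin-RPE, Lemma E.3 gives $\dim V\le1+\sum_lH_l$. In both cases $\dim V\le N+1$.

Take a vertex $\xi$ of the nonempty polytope
$$\Big\{\xi\in[-1,1]^{T+1}:\ \sum_{s=0}^Tk(s)\xi_s=0\ \text{ for all }k\in V\Big\}.$$
At least $T-N$ of its coordinates equal $\pm1$. Let $x_{t-s}=\xi_s$ for $0\le s\le T$, with all other tokens zero. By Lemma E.1(i), this input and the zero input give the same output at time $t$. Their targets differ by at least $T-N$. ∎

### B.2 Proof of Theorem 3.2

By Lemma E.2, it suffices to prove $\operatorname{dist}(z^T,V)\ge1$. By Lemma E.3, we may assume $L=1$ for lin-RPE as well. Let there be $H<T$ distinct slopes, and put $S=[2T-1]\setminus\{T\}$. We show that
$$|g(T)|\le\sum_{s\in S}|g(s)|\qquad\text{whenever}\quad g(s)=\sum_{h=1}^H\alpha_he^{-p_h\psi(s)}.\tag{5}$$
Every $k\in V$ has this form for $s\ge1$. So (5) gives $\|z^T-k\|\ge|1-k(T)|+|k(T)|\ge1$.

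**Case lin.** The matrix $(g(i+j-1))_{i,j\in[T]}$ has rank at most $H<T$, so Lemma E.5 gives (5).

**Case log.** By Rolle's theorem, a nonzero $g$ has at most $H-1$ zeros in $(0,\infty)$. Restriction to $[2T-1]$ is therefore injective, and $\sum_S|g|$ attains its minimum subject to $g(T)=1$. We must show that this minimum is at least $1$.

Choose a minimizer $g$ with the most zeros in $S$. Suppose it has fewer than $H-1$. Then some nonzero $u$ in the same span vanishes at $T$ and at these zeros. The function $\lambda\mapsto\sum_S|g+\lambda u|$ is affine near its minimum $\lambda=0$, so it stays constant until a new zero appears. Since $u$ does not vanish on all of $S$, a new zero appears in at least one direction. This contradicts the choice of $g$.

Thus $g$ has $H-1$ zeros in $S$. By Lemma E.6, $g=PG$, where $P$ is a polynomial of degree $H-1$ and $G$ is positive and log-convex. A supporting line of $\log G$ at $T$ gives $q>0$ with $G(s)\ge G(T)q^{s-T}$ for all $s>0$. Hence
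$$\tilde g(s)=P(s)G(T)q^{s-T}$$
satisfies $\tilde g(T)=1$ and $|\tilde g|\le|g|$.

All columns of $(\tilde g(i+j-1))_{i,j\in[T]}$ lie in the span of the $H$ vectors $(i^aq^i)_{i\in[T]}$, $0\le a<H$. The matrix is therefore singular, and Lemma E.5 gives $\sum_S|g|\ge\sum_S|\tilde g|\ge1$. ∎

## C Proof of Section 4

**Part (A).** Truncate each $\rho_i$ to $s\le N$. This moves the argument of $f$ by at most
$$\sqrt M\sum_{s>N}s^{-\beta}\le\frac{\sqrt M}{\beta-1}N^{1-\beta}.$$
The truncated kernels lie in the attainable space $\mathcal P_{N+1}$. Conclude as in Step III of Appendix B.1.

**Part (B).** By Lemmas E.2 and E.3, it suffices to bound $\|\rho-k\|$ from below when $k$ comes from one layer with $N$ heads. For $s\ge1$, such a $k$ is a sum of $N$ exponentials in the variable $\psi(s)$. It therefore changes sign at most $N-1$ times.

Among the $2N$ pairs $\{2j-1,2j\}$, $j\in[2N]$, at least $N$ thus satisfy $k(2j-1)k(2j)\ge0$. On each pair $\rho$ takes opposite signs, with magnitudes at least $(4N)^{-\beta}$. Hence $\|\rho-k\|\ge N(4N)^{-\beta}$. ∎

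## D Proof of Section 5

Write each $W^{(l,h)}$ as a sum of $\operatorname{rank}W^{(l,h)}$ matrices of rank one. Each summand is a channel. It reads a linear functional $v_t$ of the hidden state, filters it, and adds the result along a fixed vector.

### D.1 Proof of Theorem 5.1

For a channel with slope $p$, let $S_t=\sum_{s\ge0}e^{-ps}v_{t-s}$. Then $S_t=e^{-p}S_{t-1}+v_t$, and the channel outputs a constant multiple of $S_t$. By induction over layers, the $R$ numbers $S_{t-1}$ and the input at time $t$ determine all hidden states at time $t$ and all the numbers $S_t$.

Place $u\in\partial[-1,1]^T$ at times $1,\dots,T$, with zero tokens elsewhere. The vector of the $R$ numbers $S_T$ is continuous in $u$. Since $R\le T-1$, the Borsuk–Ulam theorem gives $u$ for which $u$ and $-u$ produce the same vector. The two outputs then agree at all times $t>T$.

Choose $j$ with $|u_j|=1$. At time $j+T$ the two targets are $1$ and $-1$. ∎

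### D.2 Proof of Theorem 5.2

**Part (A).** Let $H_1=H_2=H=\lfloor\sqrt T\rfloor$, so that $(H+1)^2>T$. By Step II of Appendix B.1, $\rho$ is arbitrarily close to kernels of the form
$$g_0+\sum_{h=1}^H\kappa_{p_{2,h}}g_h,\qquad g_0,\dots,g_H\in V_1.$$
The first layer applies $H$ heads of rank one to the input and writes into fresh coordinates. Each $g_h*X$ is then a linear functional of the hidden state, so head $h$ of the second layer also needs only rank one. The readout forms the required linear combination, using $y=\sigma(y)-\sigma(-y)$. Thus $R\le2H$.

**Part (B).** Order the channels by layer. All kernels seen by the readout lie in $U=\operatorname{span}\{k_0,\dots,k_R\}$, where
$$k_0=1,\qquad k_i=\kappa_{p_i}\sum_{j<i}a_{ij}k_j.$$
Indeed, the constant $c_1$ can be absorbed into the $a_{ij}$, and the term with $c_0$ lies in the span of earlier kernels.

Let $K\subset\mathbb R^{T+1}$ consist of the first $T+1$ coefficients of all elements of all such spaces $U$. It is the image of a map with
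$$\tfrac12(R+1)(R+2)+R<\tfrac12(R+3)^2\le T$$
real parameters. This map is built from sums, products and the functions $p\mapsto e^{-p\psi(s)}$ with $s\le T$.

The real field with exponentiation is o-minimal (Wilkie, 1996). In an o-minimal structure, definable maps do not increase dimension, and a definable set has the same dimension as its closure (van den Dries, 1998, Chapter 4). So $\overline K$ has dimension less than $T+1$ and is Lebesgue-null.

For $\rho\notin\overline K$, Lemma E.2 bounds the error of every such model below by $\operatorname{dist}(\rho,\overline K)>0$. Only finitely many values of $R$ occur, so the claim follows. ∎

### D.3 Proof of Theorem 5.3

**Step I. Periodic multipliers use no channels.** For an integer $r$ and $|y|\le C/2$,
$$y\,\mathbb I\{\tau_t\ge r\}=\sigma\big(y+C(\tau_t-r+\tfrac12)\big)-\sigma\big(C(\tau_t-r+\tfrac12)\big).$$
The indicators with $0\le r<\Lambda$ span all $\Lambda$-periodic sequences. So an FFN of width $2\Lambda$ can multiply a bounded signal exactly by any such sequence and write the result into a fresh coordinate.

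Every construction below is a fixed finite combination of bounded linear operators on $\ell^\infty(\mathbb Z)$. It therefore suffices to approximate each of them in operator norm.

**Step II. Part (A).** Let $n=\lfloor T/2\rfloor$ and $\Lambda=2n$, and let $\mathrm{Rev}_a$ be the block reversal of Lemma E.7. For $c\in a+2n\mathbb Z$ and $j\in[n]$, the operator $\mathrm{Rev}_{a+n}\mathrm{Rev}_a$ moves a token along
$$c-j\ \longmapsto\ c+j-1\ \longmapsto\ c-j+2n.$$
The choices $a=0$ and $a=n$ cover complementary sets of times. Hence
$$\mathrm{Rev}_n\mathrm{Rev}_0+\mathrm{Rev}_0\mathrm{Rev}_n$$
is the delay by $2n$.

If $T$ is odd, the first attention layer supplies a delay by one, since $\kappa_p\to z$ as $p\to\infty$. Otherwise it is zero. The second and third layers each perform two reversals, using one head of rank two. The three FFNs supply the multipliers and the final sum. This uses at most five channels, $O(1)$ coordinates and FFN width $O(T)$.

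**Step III. A short filter with latency.** Let $n=2^k$ and $g\in\mathcal P_n$. We implement $z^{4n-2}g$ with $O(k+1)$ channels.

Cut time into blocks of length $n$, and treat even and odd blocks separately by masking. For either part, each block is followed by $n$ zeros. On each resulting frame of length $2n$, convolution with $g$ is multiplication by a circulant matrix.

By the radix-two FFT, this matrix has the form $A^{-1}\Delta A$, where $\Delta$ is diagonal and $A=A_1A_2A_4\cdots A_n$. Both $A_b$ and $A_b^{-1}$ have nonzero entries only in positions $(i,i)$ and $(i,i\pm b)$. The bit-reversal permutation is absorbed into $\Delta$.

If its output is delayed by $b$, each such factor acts on a stream $v$ as
$$v\longmapsto\big(\alpha_tv_t+\alpha'_tv_{t-b}+\alpha''_tv_{t-2b}\big)_t,$$
with $2n$-periodic complex coefficients. We store complex signals as pairs of real coordinates. By Steps I and II, each factor costs $O(1)$ channels. There are $2(k+1)$ factors, and their total latency is $2(1+2+\dots+n)=4n-2$.

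**Step IV. Part (B).** The intervals $[jn,(j+1)n)$, with $j\in\{4,5,6,7\}$ and $n=1,2,4,\dots$, partition the integers $s\ge4$. Only $O(\log T)$ of them meet $[4,T]$, and these have $n\le T/4$.

The part of $\rho$ on one interval is $z^{jn}g$ with $g\in\mathcal P_n$. Apply Step III, and then delay by $(j-4)n+2$, which is a sum of at most three powers of two. The lags $0,\dots,3$ are handled directly. The total is $O(\log^2T)$ channels. All delays and periods used are powers of two not exceeding $T$, so one clock serves them all. ∎

## E Key Lemmas about Approximation

### E.1 Kernels of attention-only models

**Lemma E.1.** *Fix the slopes of an attention-only model.*

*(i) For $d=1$, each coordinate of the readout's input equals a constant plus $(k*X)(t)$ for some $k\in V$.*

*(ii) For any $d$, the weights can be chosen so that every $(k*X)(t)$ with $k\in V$ is a linear function of the readout's input.*

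*Proof.* Layer $l$ multiplies existing kernels by elements of $V_l$ and takes linear combinations. This proves (i), for arbitrary head kernels as well.

For (ii), embed $x_t$ as $(x_t,0)$. Let each head filter all previously occupied coordinates and write them into fresh ones. The residual connection keeps the originals. Since $c_1>0$, the stored kernels span $V_1\cdots V_l$ after layer $l$. ∎

**Lemma E.2.** *Let $d=1$, and suppose the kernels in Lemma E.1(i) lie in a finite-dimensional space $U$. For any readout, the error on $\rho*X$ is at least $\operatorname{dist}(\rho,U)$.*

*Proof.* By Hahn–Banach, some $\xi$ with $\|\xi\|_\infty\le1$ annihilates $U$ and satisfies $\sum_s\rho(s)\xi_s=\operatorname{dist}(\rho,U)$. The two inputs $x_{t-s}=\pm\xi_s$ give the same output at time $t$. Their targets are $\pm\operatorname{dist}(\rho,U)$. ∎

**Lemma E.3.** *For lin-RPE and $N=\sum_lH_l$, we have $\dim V\le N+1$, and $\mathcal P_{N+1}$ is attainable. Every element of $V$ is a limit of kernels of one-layer models with $N$ heads.*

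*Proof.* With $q=e^{-p}$ we have $\kappa_p=qz/(1-qz)$. Hence
$$V_l\subset\mathcal P_{H_l+1}\Big/\prod_h(1-q_{l,h}z).$$
If the slopes are distinct, the dimensions agree and equality holds. Multiplying gives $V\subset\mathcal P_{N+1}/Q$ with $Q=\prod_{l,h}(1-q_{l,h}z)$, again with equality for distinct slopes.

The kernel $1/Q\in\ell^1$ is continuous in the $q_{l,h}\in[0,1)$. Letting distinct $q_{l,h}$ tend to $0$ proves attainability. For the last claim, perturb the $q_{l,h}$ to be distinct. Then $\mathcal P_{N+1}/Q$ is the space of one layer with $N$ heads. ∎

### E.2 Approximation by shifts of one curved kernel

**Lemma E.4 (One head supplies $n$ new lags).** *Let $\psi$ be curved and $b\ge n\ge1$. For $b\le j<b+n$,*
$$\operatorname{dist}\big(z^j,\ \mathcal P_b+\kappa_p\mathcal P_n\big)\to0\qquad(p\to\infty).$$

*Proof.* Let $I=\{0,\dots,n-1\}$ and $J=\{b,\dots,b+n-1\}$. For $s\ge b$, the column
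$$E_s=\big(e^{-p\psi(s-a)}\big)_{a\in I}$$
lists the coefficients of $z^s$ in the kernels $z^a\kappa_p$. Let $E$ be the square matrix with columns $E_s$, $s\in J$. Then
$$\det E=\sum_\pi\pm e^{-p\,c(\pi)},\qquad c(\pi)=\sum_{a\in I}\psi(\pi(a)-a),$$
where $\pi$ runs over the bijections $I\to J$.

For $a<a'$ and $s<s'$, the numbers $s-a$ and $s'-a'$ lie strictly between $s-a'$ and $s'-a$, and the two pairs have equal sums. If $\psi$ is strictly concave, it follows that
$$\psi(s-a')+\psi(s'-a)<\psi(s-a)+\psi(s'-a').$$
Swapping the images of an increasing pair thus lowers $c$. So the decreasing bijection is the unique minimizer. If $\psi$ is strictly convex, the inequality is reversed and the increasing bijection is the unique minimizer. Writing $c_*$ for the minimum, we get
$$|\det E|\ge\tfrac12e^{-pc_*}\qquad\text{for large }p.$$

Hence there is $g\in\kappa_p\mathcal P_n$ with $g(s)=\mathbb I\{s=j\}$ for $s\in J$. For all $s\ge b$, it satisfies $g(s)=(E^{-1}E_s)_j$. By Cramer's rule, this equals $\det E'/\det E$, where $E'$ is $E$ with the column $E_j$ replaced by $E_s$.

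In $\det E'$, the term of a bijection with $\pi(a)=j$ has modulus
$$\exp\big(-p\,[\,c(\pi)+\psi(s-a)-\psi(j-a)\,]\big).$$
Since $c(\pi)\ge c_*$,
$$\sum_{s\ge b+n}|g(s)|\le2(n-1)!\sum_{a\in I}\ \sum_{s\ge b+n}e^{-p[\psi(s-a)-\psi(j-a)]}.$$
Each bracket is positive because $s>j$, and the series converges for large $p$. By dominated convergence it tends to $0$. Subtracting an element of $\mathcal P_b$ removes the coefficients of $g$ below $b$. ∎

### E.3 Limits of sums of power laws

**Lemma E.5.** *If the matrix $(g(i+j-1))_{i,j\in[T]}$ is singular, then*
$$|g(T)|\le\sum_{s\in[2T-1]\setminus\{T\}}|g(s)|.$$

*Proof.* Reverse the order of the columns. Every diagonal entry is now $g(T)$, and the other entries of a row are values $g(s)$ at distinct $s\ne T$. If the inequality failed, the matrix would be strictly diagonally dominant and hence invertible. ∎

**Lemma E.6.** *Let $g(s)=\sum_{h=1}^H\alpha_hs^{-p_h}$ be nonzero, with $0<p_1<\dots<p_H$. Suppose $g$ vanishes at distinct points $s_1,\dots,s_{H-1}>0$. Then*
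$$g(s)=\pm G(s)\prod_{i=1}^{H-1}(s-s_i),$$
*where $G$ is positive and log-convex on $(0,\infty)$.*

*Proof.* Say that a signed measure has at most $v$ sign changes if the line splits into $v+1$ intervals on each of which it has one sign. We have $g(s)=\int s^{-p}\,d\mu(p)$, where $\mu$ is supported on $[p_1,p_H]$ and has at most $H-1$ sign changes.

Consider any integral of this form whose measure has at most $v\ge1$ sign changes and which vanishes at $s_i$. Put
$$F(p)=\int_{(-\infty,p]}s_i^{-r}\,d\mu(r).$$
This function vanishes for $p<p_1$ and for $p\ge p_H$. Integration by parts gives
$$\int s^{-p}\,d\mu(p)=\log(s/s_i)\int s^{-p}\,s_i^{\,p}F(p)\,dp.$$
Suppose $F$ took strictly alternating signs at $v+1$ points. Since it is zero at both ends, it would have $v+2$ consecutive increments of alternating signs, contradicting the assumption on $\mu$. So the new measure $s_i^{\,p}F(p)\,dp$ has at most $v-1$ sign changes. The new integral still vanishes at the remaining zeros.

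After $H-1$ such steps we obtain
$$g(s)=\pm\prod_{i=1}^{H-1}\log(s/s_i)\int s^{-p}\,d\nu(p),$$
with $\nu$ a nonzero positive measure on $[p_1,p_H]$. Moreover,
$$\frac{\log(s/s_i)}{s-s_i}=\int_0^1\frac{d\theta}{\theta s+(1-\theta)s_i}.$$
Both $s^{-p}$ and $(\theta s+(1-\theta)s_i)^{-1}$ are log-convex in $s$. Positive mixtures and products preserve log-convexity, which proves the claim. ∎

### E.4 Block reversal by one channel

For $n\ge1$ and $a\in\mathbb Z$, define
$$(\mathrm{Rev}_aX)_{c+j-1}=x_{c-j}\qquad(c\in a+2n\mathbb Z,\ j\in[n]),$$
and let $\mathrm{Rev}_aX$ be zero at all other times.

**Lemma E.7.** *One log-RPE channel, preceded and followed by multiplication by $2n$-periodic sequences, approximates $\mathrm{Rev}_a$ arbitrarily well in operator norm on $\ell^\infty(\mathbb Z)$.*

*Proof.* Choose $B_1,\dots,B_n$ with
$$\log\frac{2i+1}{2i}<B_{i+1}-B_i<\log\frac{2i}{2i-1}\qquad(1\le i<n),$$
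and put $\Phi_j(i)=B_i-\log(i+j-1)$. The difference
$$\Phi_j(i+1)-\Phi_j(i)=B_{i+1}-B_i-\log\frac{i+j}{i+j-1}$$
is positive for $i<j$ and negative for $i\ge j$. So $\Phi_j$ has its unique maximum on $[n]$ at $i=j$.

Before the head, multiply by $e^{pB_i}$ at the times $c-i$, $i\in[n]$, and by zero elsewhere. After the head, multiply by $c_1^{-1}e^{-p\Phi_j(j)}$ at the times $c+j-1$, $j\in[n]$, and by zero elsewhere. The result at time $c+j-1$ is
$$\sum_{r\ge0}\sum_{i=1}^n\left(\frac{e^{B_i-\Phi_j(j)}}{i+j-1+2nr}\right)^{p}x_{c-2nr-i}.$$
The ratio in parentheses equals $1$ for $(r,i)=(0,j)$ and is less than $1$ otherwise. It is $O(1/r)$ as $r\to\infty$. By dominated convergence, the sum of all coefficients other than that of $x_{c-j}$ tends to $0$ as $p\to\infty$, uniformly in $c$ and $j$. ∎
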